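# IGNORABLE REJECTION OF OUTLIERS IN THE NORMAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

A rule that rejects outliers, and keeps anything at all, cannot be missing at random (MAR). We show that it can nevertheless be exactly likelihood ignorable. Consider the normal linear model with $n$ cases, $p$ regressors in general position and unknown variance, and randomized deletion rules that are regression and scale invariant. An ignorable rule that resists $q\ge1$ arbitrarily large responses, and whose largest deletion has size $m<n$, exists if and only if $\max(q+1,p+2)\le m\le n-p-q-1$. Under the model, uncorrected $t$ and $F$ procedures on the retained cases are then exact. When the leverages tend to zero, every equivariant asymptotically linear estimator with an odd influence function and efficiency $e\in(0,1)$ is asymptotically equal to least squares after an ignorable deletion of a fraction $1-e$ of the cases. No MAR deletion has this property.

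**1. Introduction.** An analyst who discards outliers creates missing data. The rejection rule is the missing data mechanism, and an ordinary analysis of the remaining cases ignores that mechanism. The standard justification for doing so, that the data are *missing at random* (MAR) [Rubin (1976)], is unavailable, because a value is removed on account of its own size. The usual rules do in fact invalidate the usual tests [Chen and Bien (2020), Karch (2023)].

Lu and Copas (2004) call a mechanism *likelihood ignorable* (LIG) if its contribution to the likelihood is free of the parameter of interest. They prove that LIG and MAR coincide for complete families; see also Seaman, Galati, Jackson and Carlin (2013). A normal sample is not complete. Their Example 3.3 gives LIG mechanisms that depend on differences among the missing values, and their Remark 5.2 points to residuals in linear models. We ask whether this extra freedom is enough to reject outliers, and at what cost.

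Earlier treatments of inference after rejection take the rule as given. Chen and Bien (2020) and Tsukurimichi, Inatsu, Duy and Takeuchi (2021) correct the tests by conditioning on the selection. Berenguer-Rico and Nielsen (2023) justify standard inference asymptotically for least trimmed squares, in a model whose outliers are extreme relative to the good errors. In the missing data literature, Morikawa, Kano and Sugasawa (2026) study non-MAR mechanisms that give the same observed-data distribution as a MAR mechanism. No such mechanism can reject outliers either (Remark 5.1). We know of no earlier rejection rule that is exactly ignorable in finite samples.

Section 2 gives the definitions, for the normal linear model with a design in general position. In Section 3 we determine exactly when an invariant LIG rule can resist $q$ outliers. If $q$ exceeds the number of regressors and the sample is large enough, the rule must be prepared to delete $q+1$ cases instead of $q$, and this suffices.

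Section 4 turns to large samples with small leverages. Since Fisher (1925), using an estimator of efficiency $e$ has been likened to discarding a fraction $1-e$ of the data. For a class of estimators that includes the median and Huber's estimator, we show that this is literally true. That fraction can be discarded, ignorably, so that least squares on the rest reproduces the estimator to first order.

Section 5 contains remarks on scope and limitations.

**2. Deletion rules and likelihood ignorability.** Let
$$Y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\qquad \theta=(\beta,\sigma)\in\mathbb R^p\times(0,\infty),$$
where $1\le p<n$. The design is fixed, with rows $x_i^T$, and is assumed throughout to be in *general position*: any $p$ rows are linearly independent. For $A\subset[n]=\{1,\dots,n\}$, a subscript $A$ selects the cases in $A$. Write $P_A$ for the projection onto the column space of $X_A$, $\hat\beta_A$ for the least squares estimate, and
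$$\rho_A(y)=\min_b|y_A-X_Ab|$$
for the residual norm.

A *rule* is a family of Borel functions $h_S(y)\ge0$, $S\subset[n]$, with sum 1. Given $Y=y$, the set $R$ of retained cases equals $S$ with probability $h_S(y)$. We write $M=[n]\setminus S$ for the deleted set. The *deletion number* of the rule is the largest value of $n-|R|$ that has positive probability. The rule is *invariant* if $h_S(cy+Xb)=h_S(y)$ for all $c>0$ and $b\in\mathbb R^p$.

DEFINITION 2.1. A rule is MAR if each $h_S$ is almost everywhere equal to a function of $y_S$. It is LIG if, for each $S$ and almost every $y_S$, the integral
$$w_S(y_S)=\int h_S(y)f(y_M;\theta)\,dy_M \tag{2.1}$$
does not depend on $\theta$, where $f(y_M;\theta)$ is the density of $Y_M$.

Given $S$ and $y$, define a random vector $y^*$ by
$$y^*_S=y_S,\qquad y^*_M=P_My_M+\rho_M(y)U, \tag{2.2}$$
where $U$ is uniform on the unit sphere of the residual space of $X_M$. If $|M|\le p$, put $y^*=y$. Write $E_Sg(y)=Eg(y^*)$. For every $\theta$, the operator $E_S$ is conditional expectation given $(Y_S,P_MY_M,\rho_M(Y))$.

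The first lemma applies Neyman structure [Lehmann and Scheffé (1950)] and the theorem of Basu (1955).

LEMMA 2.1. (a) *A rule is LIG if and only if each $E_Sh_S$ is almost everywhere a function of $y_S$. That function is $w_S$.*

(b) *For an invariant LIG rule, $w_S$ is invariant. If $|S|>p$ and $P(R=S)>0$, then given $R=S$ the pair $(\hat\beta_S,\rho_S)$ has the distribution it would have if $S$ were fixed in advance.*

PROOF. For fixed $y_S$, the statistic $(P_MY_M,\rho_M)$ is complete and sufficient for the model of $Y_M$. This gives (a).

For an invariant rule, the integral (2.1) at $(y_S;\beta,\sigma)$ equals the integral at $(cy_S+X_Sb;\,c\beta+b,c\sigma)$. So the set of $y_S$ at which it is free of $\theta$ is invariant, and $w_S$ is invariant on that set. Thus $P(R=S\mid Y_S)=w_S(Y_S)$ is ancillary, and hence independent of $(\hat\beta_S,\rho_S)$. This gives (b). □

After an invariant LIG deletion, therefore, the likelihood needs no correction, and the usual $t$, $F$ and $\chi^2$ procedures are exact given $R$.

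EXAMPLE 2.1. If $|M|\le p$, then $E_S$ is the identity, and LIG forces $h_S$ to be a function of $y_S$. Hence deleting the observation farthest from the mean of a sample of size $n\ge3$ is not LIG, although the rule depends only on ancillary statistics.

**3. Necessary and sufficient conditions for ignorable rejection.** We express protection against outliers by adapting the replacement breakdown point [Donoho and Huber (1983)] to randomized rules.

DEFINITION 3.1. Let $1\le q\le n$. A rule *resists $q$ outliers* if, for every $J\subset[n]$ with $|J|=q$ and almost every $y_{J^c}$,
$$\sup_{y_J}P(|y_R|>t\mid Y=y)\to0\qquad\text{as }t\to\infty. \tag{3.1}$$

So the retained data stay bounded in probability, however $q$ of the responses are altered. The same then holds for smaller sets $J$. The decisive condition turns out to be
$$\max(q+1,\,p+2)\le m\le n-p-q-1. \tag{3.2}$$
Under (3.2), a slight change makes an invariant LIG rule resistant, provided that the rule keeps enough cases.

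LEMMA 3.1. *Suppose that* (3.2) *holds. Let $h^0$ be an invariant LIG rule with retained set $R^0$, and let $\gamma>0$. There is an invariant LIG rule $h$ such that:*

(a) *$h$ resists $q$ outliers, and the convergence in* (3.1) *is exponentially fast;*

(b) *$h_S\le h^0_S$ unless $|S|=n$ or $|S|=n-m$;*

(c) *the two rules can be applied to the same $Y$ so that $P(R=R^0)\ge P(|R^0|>p+q)-\gamma$.*

The proof is in the Appendix.

THEOREM 3.1. *Let $1\le q\le n$ and $0\le m<n$.*

(a) *A MAR rule that resists one outlier deletes every case with probability one.*

(b) *An invariant LIG rule with deletion number $m$ that resists $q$ outliers exists if and only if* (3.2) *holds.*

(c) *Under* (3.2), *for any $\gamma>0$, the rule can be chosen to delete either no case or exactly $m$ cases, the latter with probability at most $\gamma$ under the model.*

PROOF. Put $\pi_S=Eh_S(\varepsilon)$, and let $1_i$ be the $i$th unit vector. We use the following consequence of resistance and dominated convergence. If the random vectors $y^k$ agree with $\varepsilon$ outside a fixed set of at most $q$ cases, then
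$$|y^k_S|\to\infty\ \text{almost surely}\quad\Longrightarrow\quad Eh_S(y^k)\to0. \tag{3.3}$$
In particular,
$$\sum_{S\not\ni i}Eh_S(\varepsilon+k1_i)\to1\qquad\text{as }k\to\infty. \tag{3.4}$$
Under MAR the left side of (3.4) equals $\sum_{S\not\ni i}\pi_S$ for every $k$. This proves (a).

We prove necessity in (b) in three steps.

*Step 1: $m\le n-p-q-1$.* Let $1\le|S|\le p+q$. Choose $A\subset S$ with $|A|=\max(|S|-q,0)\le p$. Choose $b$, linear in $\varepsilon_A$, with $X_Ab=\varepsilon_A$, taking $b=0$ if $A$ is empty. Put
$$y^k_S=X_Sb+k(\varepsilon_S-X_Sb),\qquad y^k_M=\varepsilon_M.$$
Only the cases in $S\setminus A$ are altered, and $|y_S^k|\to\infty$ almost surely. By the invariance of $w_S$,
$$Eh_S(y^k)=Ew_S(y_S^k)=Ew_S(\varepsilon_S)=\pi_S.$$
Thus $\pi_S=0$ by (3.3). Some set of size $n-m\ge1$ has positive probability, so $n-m\ge p+q+1$.

*Step 2: $m\ge q+1$.* Clearly $m\ne0$. Suppose that $1\le m\le q$. For any $J$ of size $m$, put $y^k_J=k\varepsilon_J$ and $y^k_{J^c}=\varepsilon_{J^c}$. Since $y^k$ has a density, at most $m$ of its cases are deleted almost surely. By (3.3), the probability of retaining any case in $J$ tends to zero. Hence $Eh_{J^c}(y^k)\to1$. But (2.1) with $\theta=(0,k)$ gives $Eh_{J^c}(y^k)=\pi_{J^c}$. So $\pi_{J^c}=1$ for every $J$ of size $m$, which is impossible because there are at least two such sets.

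*Step 3: $m\ge p+2$.* Suppose that $m\le p+1$. For $|M|\le m$, the vector $y^*$ in (2.2) equals $y$ with probability at least $1/2$. For $|M|>m$, the function $h_S$ vanishes almost everywhere. By Lemma 2.1(a), $h_S\le2w_S$ almost everywhere for every $S$. Now (3.4) gives $1\le2\sum_{S\not\ni i}\pi_S$, and summing over $i$ gives $n\le2m$. This contradicts Step 1, by which $n\ge m+p+q+1>2m$.

Finally, suppose that (3.2) holds, and apply Lemma 3.1 to the rule that never deletes. The resulting rule deletes 0 or $m$ cases, the latter with probability at most $\gamma$. That probability is positive by (3.4). This proves (c) and sufficiency in (b). □

The extra deletions can also be made nearly harmless when gross outliers are actually present.

COROLLARY 3.1. *Suppose that* (3.2) *holds and that $m\ge p+q$, as is automatic for $p=1$. The rule in Theorem* 3.1(c) *can be chosen to have the following further property. Let $1\le|J|\le q$, let $Y_{J^c}$ follow the model, and replace the responses in $J$ by constants that all tend to infinity in absolute value. Then*
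$$\limsup E\sum_S|h_S(Y)-\mu_J(S)|\le\gamma,$$
*where $\mu_J$ is uniform on the subsets of $J^c$ of size $n-m$. In particular, the limiting error rates of the usual $t$ and $F$ procedures are within $\gamma$ of their nominal values.*

The proof is in the Appendix.

EXAMPLE 3.1. For a single normal sample, $p=1$. An invariant LIG rule that resists one outlier, and never deletes the whole sample, must sometimes delete at least three observations. Such a rule exists exactly when $n\ge6$. For $q\ge2$ the smallest deletion number is $q+1$, and a rule exists exactly when $n\ge2q+3$.

EXAMPLE 3.2. For $n\ge3p+4$, the largest $q$ allowed by (3.2) is $\lfloor(n-p)/2\rfloor-1$. No regression equivariant estimator withstands more than $\lfloor(n-p)/2\rfloor$ outliers [Rousseeuw and Leroy (1987)]. Exact ignorability thus lowers the classical bound by one observation.

**4. Extension to robust estimators.** Now let $n\to\infty$ with $p$ fixed. Reparameterize so that $X^TX=I$, and assume that $\max_i|x_i|\to0$. Let $T_n$ be an estimator that is equivariant, meaning that $T_n(cy+Xb)=cT_n(y)+b$ for $c>0$, and that satisfies
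$$(T_n-\beta)/\sigma=\sum_ix_i\psi(\varepsilon_i)+o_p(1), \tag{4.1}$$
where
$$\psi\text{ is odd},\qquad E\,\varepsilon_1\psi(\varepsilon_1)=1,\qquad E\,\psi(\varepsilon_1)^2=1/e,\qquad 0<e<1. \tag{4.2}$$
Thus $e$ is the efficiency of $T_n$. Put $\delta=1-e$.

DEFINITION 4.1. A sequence of rules *reproduces* $T_n$ if $P(|R|>p)\to1$ and $(\hat\beta_R-T_n)/\sigma\to0$ in probability.

This asks that the two estimates agree on the same data, up to an error negligible beside their standard errors.

We shall split the cases into $B$ blocks and delete whole blocks. The next lemma solves the resulting finite-dimensional problem. In it, $\xi_j=1$ means that block $j$ is kept, and $z=(z_1,\dots,z_B)$ and $v=(v_1,\dots,v_B)$ are arrays of $p$-vectors. Put
$$d=(Be\delta)^{-1/2}\sum_j(\xi_j-e)z_j,\qquad u=B^{-1/2}\sum_jv_j,\qquad\bar\xi=B^{-1}\sum_j\xi_j. \tag{4.3}$$

LEMMA 4.1. *Let $\gamma>0$. For all large $B$ there are an open set $\mathcal Z$ of arrays and Borel probabilities $\Pi_\xi(z,v)$ on $\xi\in\{0,1\}^B$ such that:*

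(a) *for $\xi\ne(1,\dots,1)$, integrating $\Pi_\xi(z,v)$ over independent standard normal $v_j$, for those $j$ with $\xi_j=0$, gives a constant;*

(b) *if $g_1,\dots,g_B$ are independent $N(0,I_p)$, then $(g_j-\bar g)_{j\le B}\in\mathcal Z$ with probability at least $1-\gamma$;*

(c) *if $z\in\mathcal Z$, $v$ is standard normal and $\xi$ is drawn from $\Pi(z,v)$, then with probability at least $1-\gamma$ both $|d-u|\le\gamma$ and $|\bar\xi-e|\le\gamma$.*

The vectors $v_j$ are supplied by a second lemma.

LEMMA 4.2. *Consider designs with $X^TX\to I$ and $\max_i|x_i|\to0$. Let $\chi$ be odd, with $E\varepsilon_1\chi(\varepsilon_1)=0$ and $E\chi(\varepsilon_1)^2=1$. From the direction of the residual vector and independent randomization, one can generate an exactly $N(0,I_p)$ vector $v$ such that $v-\sum_ix_i\chi(\varepsilon_i)\to0$ in probability.*

Both lemmas are proved in the Appendix.

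THEOREM 4.1. *Under the assumptions of this section:*

(a) *no sequence of MAR rules reproduces $T_n$;*

(b) *every sequence of invariant LIG rules that reproduces $T_n$ satisfies $X_R^TX_R\to eI$ in probability;*

(c) *there is a sequence of invariant LIG rules that reproduces $T_n$, with $|R|/n\to e$ in probability. If $1\le q_n\le(n-p-2)/2$ and $\limsup q_n/n<e$, these rules can also be chosen to resist $q_n$ outliers for all large $n$.*

PROOF. The maps $y\mapsto cy+Xb$ carry MAR rules to MAR rules, so we may take $Y=\varepsilon$ throughout. Write $\hat\beta=X^T\varepsilon$ and $\chi(t)=(e/\delta)^{1/2}\{\psi(t)-t\}$. Then $\chi$ satisfies the conditions of Lemma 4.2, and
$$T_n-\hat\beta=(\delta/e)^{1/2}\sum_ix_i\chi(\varepsilon_i)+o_p(1). \tag{4.4}$$

(a) Let $M=[n]\setminus R$. Under MAR, given $(R,Y_R)$, the deleted errors are independent standard normal variables. The conditional characteristic function of $L=\sum_{i\in M}x_i\psi(\varepsilon_i)$ is therefore
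$$\exp\{-t^TX_M^TX_Mt/(2e)\}+o(1),$$
uniformly in $M$, because $\max_i|x_i|\to0$. If the rules reproduce $T_n$, then $L$ differs by $o_p(1)$ from a function of $(R,Y_R)$. The modulus of this characteristic function then tends to 1 in probability, so $X_M^TX_M\to0$ in probability. By the conditional Chebyshev inequality, $X_M^T\varepsilon_M=o_p(1)$, and so $\hat\beta_R-\hat\beta=o_p(1)$. This contradicts (4.4), whose limit is nondegenerate.

(b) Put $V=(X_R^TX_R)^{-1}$ when $|R|>p$, and $V=I$ otherwise. Since $T_n$ tends in distribution to $N(0,I/e)$, Lemma 2.1(b) gives
$$E\exp(-t^2c^TVc/2)\to\exp\{-t^2|c|^2/(2e)\}$$
for all $t\in\mathbb R$ and $c\in\mathbb R^p$. By the continuity theorem for Laplace transforms, $c^TVc\to|c|^2/e$ in probability. Hence $V\to I/e$.

(c) Fix $\gamma<e/2$, and take $B$ as in Lemma 4.1. Partition $[n]$ into blocks $I_1,\dots,I_B$, with designs $X_j$, so that $|I_j|/n\to1/B$ and $X_j^TX_j\to I/B$. Such partitions exist: under independent uniform allocation, the entries of $X_j^TX_j$ have variance at most $\sum_i|x_i|^4\to0$.

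With $\hat\sigma^2=\rho_{[n]}^2/(n-p)$, put
$$z_j=B^{1/2}X_j^T(Y_{I_j}-X_j\hat\beta)/\hat\sigma.$$
The array $z$ is invariant, sums to zero, and is a function of the sufficient statistics of the blocks. It tends in distribution to the array in Lemma 4.1(b).

Apply Lemma 4.2 separately in each block, with design $B^{1/2}X_j$, to generate $v_j$ from the direction of the within-block residual vector. On the null sets where a residual norm vanishes, give $z$ or the direction a fixed value. Draw $\xi$ from $\Pi(z,v)$ and retain the blocks with $\xi_j=1$. This defines an invariant rule.

To check LIG, let $S\ne[n]$ be a union of blocks, and fix $y_S$. Under any $\theta$, the residual directions of the deleted blocks are independent, uniform, and independent of the sufficient statistics of those blocks. Their vectors $v_j$ are therefore independent standard normal, and independent of $z$ and of the other $v_j$. By Lemma 4.1(a), the integral (2.1) is a constant.

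Since $\sum_jz_j=0$, (4.3) and (4.4) give
$$\hat\beta_R-\hat\beta=\hat\sigma(e\delta)^{1/2}(X_R^TX_R)^{-1}d,\qquad T_n-\hat\beta=(\delta/e)^{1/2}u+o_p(1).$$
Also $\hat\sigma\to1$ in probability, $X_R^TX_R=\bar\xi I+o(1)$ and $|R|/n=\bar\xi+o(1)$. The array $v$ is standard normal and independent of $z$. By Lemma 4.1(b) and (c), outside an event of probability at most $2\gamma+o(1)$,
$$|\hat\beta_R-T_n|\le C\gamma(1+|u|)+o_p(1),\qquad \big||R|/n-e\big|\le\gamma+o(1),$$
where $C$ depends only on $e$ and $u\sim N(0,I_p)$. Letting $\gamma\to0$ sufficiently slowly with $n$ proves the first assertion.

For large $n$, (3.2) holds with $q=q_n$ and $m=\max(q_n+1,p+2)$. Moreover $P(|R|>p+q_n)\to1$. Lemma 3.1 with tolerance $1/n$ gives the second assertion. □

EXAMPLE 4.1. The median of a normal sample satisfies (4.1) with $\psi(t)=(\pi/2)^{1/2}\operatorname{sign}t$ and $e=2/\pi$. One can therefore delete about 36.3% of the sample so that the mean of the rest is the median of the whole, up to $o_p(n^{-1/2})$. Student's interval computed from the rest is exact, and the rule can resist a fraction of outliers tending to $1/2$. By Theorem 4.1(b), no other limiting proportion of deletions is possible for an invariant LIG rule. For Huber's estimator tuned to 95% efficiency, the proportion is 5%.

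**5. Remarks.**

REMARK 5.1. The resistant rules are not observationally equivalent to MAR rules. Suppose that a resistant rule gives the same distribution of $(R,Y_R)$ as a MAR rule at some parameter value, say $(0,1)$. Then the integrals (2.1) at that value satisfy $\sum_Sw_S(y_S)=1$ almost everywhere. This is the condition studied by Morikawa, Kano and Sugasawa (2026). Evaluate it at $\varepsilon+k1_i$ and take expectations. The terms with $i\in S$ vanish in the limit by (3.3), and the others do not depend on $k$. Hence every case is deleted almost surely.

REMARK 5.2. Some restriction on the error distribution is essential. Suppose that (2.1) is also unchanged when the deleted cases are drawn independently from $(1-\alpha)N(0,1)+\alpha N(k,1)$, for all $\alpha$ and $k$. Differentiating at $\alpha=0$ gives
$$\sum_{i\in M}Eh_S(\varepsilon+k1_i)=|M|\pi_S.$$
Summing over $S$ and using (3.4), we see that a resistant rule deletes all $n$ cases.

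REMARK 5.3. Before Lemma 3.1 is applied, the rules in Theorem 4.1(c) have constant $w_S$ for $S\neq[n]$. Given any such $R=S$, the whole vector $Y_S$ has exactly its nominal distribution. Data-dependent thinning that preserves a known distribution is studied by Angel, Holroyd and Soo (2011). Here the parameter is unknown, and the thinning must also produce a prescribed estimate.

REMARK 5.4. These are existence results, and we make no claim about efficient computation. The constants in Lemma 3.1(a) depend on the design, the tolerance and the uncontaminated responses, and have not been optimized. Only responses are contaminated. Exactness refers to the uncontaminated model; under contamination we prove only (3.1) and Corollary 3.1.

## APPENDIX

PROOF OF LEMMA 3.1. *Construction.* Fix $\eta\in(0,1)$ and $\kappa>0$. For $|S|>p+q$, define the trimmed residual norm and a weight by
$$s_S(y)=\min\{\rho_H(y):H\subset S,\ |H|=|S|-q\},\qquad a_S=\exp(-\kappa\rho_S/s_S).$$
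Put $a_S=0$ if $s_S=0$ or $|S|\le p+q$. Each $a_S$ is an invariant function of $y_S$, and is continuous where $s_S>0$. Write $s=s_{[n]}$ and $a=a_{[n]}$. Any $n-q$ cases include $|S|-q$ cases of $S$, so $s\ge s_S$.

Let $\mathcal S$ be the family of sets of size $n-m$, and put $N=|\mathcal S|$ and $\omega=\eta/(N+1)$. Define
$$\lambda=1-(1-\eta)\sum_{S\ne[n]}a_Sh^0_S,$$
so that $\max(\eta,h^0_{[n]})\le\lambda\le1$. We seek functions $u_S$, $S\in\mathcal S$, with $u_S=0$ where $a_S=0$, and elsewhere
$$u_S=\frac{\omega a_S}{E_S(\lambda/D)},\qquad D=a+\sum_{S'\in\mathcal S}u_{S'}. \tag{A.1}$$

We solve (A.1) by monotone iteration, in the manner of Fortet (1940). If $a_S(y)>0$, then $a$ is positive and continuous on the compact support of $y^*$, so $1/a$ is bounded there. The right side of (A.1) is increasing in each $u_{S'}$. If $0\le u_{S'}\le a_{S'}$ for all $S'$, then $\lambda/D\ge\omega$, so the right side lies in $[0,a_S]$. The iterates starting from zero therefore increase to a Borel limit with $u_S\le a_S$. By dominated convergence the limit solves (A.1).

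Every iterate is invariant and satisfies $u_S(y^*)=u_S(y)$, so the limit has these properties too. Consequently
$$E_S(\lambda u_S/D)=\omega a_S,\qquad S\in\mathcal S, \tag{A.2}$$
where $u_S/D$ is read as 0 if $u_S=0$. Put $u_S=0$ for $S\notin\mathcal S$, and define
$$h_S=(1-\eta)a_Sh_S^0+\lambda u_S/D\quad(S\ne[n]),\qquad h_{[n]}=\lambda a/D.$$
Where $D=0$, all the $a_S$ vanish and we put $h_{[n]}=1$. These functions are invariant and sum to 1. The rule is LIG by (A.2) and Lemma 2.1(a), and (b) is immediate.

*Proof of* (c). The two rules can be coupled to agree with probability $\sum_SE\min(h_S,h^0_S)$. By (A.2), $E(\lambda-h_{[n]})\le N\omega\le\eta$. Since $\lambda\ge h^0_{[n]}$, the probability of agreement is at least
$$Eh^0_{[n]}-\eta+(1-\eta)\sum_{S\ne[n]}E(a_Sh^0_S).$$
For $|S|>p+q$ we have $a_S\to1$ almost everywhere as $\kappa\to0$. So (c) holds for all sufficiently small $\eta$ and $\kappa$.

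*Proof of* (a). We first note a geometric fact. If $S\in\mathcal S$, $\zeta_S=0$ and $\rho_M(\zeta)>0$, then
$$s(\zeta^*)>0\quad\text{almost surely}. \tag{A.3}$$
Indeed, the residual space of $X_M$ has dimension $m-p\ge2$. By general position, no coordinate vanishes identically on it. Each coordinate of $U$ thus has a continuous distribution, and almost surely $\zeta^*_i\ne0$ for all $i\in M$. A set $H$ of $n-q$ cases contains at least $n-m-q\ge p$ cases of $S$, and at least $m-q\ge1$ cases of $M$. If $\zeta^*_H=X_Hb$, the former force $b=0$, which the latter contradict. This proves (A.3).

Now fix $J$ with $|J|=q$. Fix $y_{J^c}$ such that $\rho_H(y)>0$ for every $H\subset J^c$ of size $p+1$; this excludes only a null set. For every $S\in\mathcal S$ contained in $J^c$, the quantities $s_S$ and $a_S$ are then positive and do not depend on $y_J$. We claim that
$$\inf_{y_J}D(y)>0. \tag{A.4}$$

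Suppose instead that $D(y^k)\to0$. Since $s(y^k)$ is bounded away from zero and $D\ge a$, we have $|y^k|\to\infty$. Along a subsequence, $y^k/|y^k|$ tends to a unit vector $\zeta$ supported in $J$.

There is a set $M\supset J$ of size $m$ with $\rho_M(\zeta)>0$. To find it, take any $M_0\supset J$ of size $m-1$. If $\rho_{M_0}(\zeta)>0$, add any case. Otherwise $\zeta_{M_0}=X_{M_0}b$ for a unique $b$, which is nonzero. At least $p$ cases lie outside $M_0$, so one of them has $x_i^Tb\ne0=\zeta_i$. Add that case.

Let $S$ be the complement of this $M$, and use the same $U$ in (2.2) for every $k$. By scale invariance and (A.3), $a((y^k)^*)\to a(\zeta^*)>0$ almost surely. Also $u_S(y^k)\le D(y^k)\to0$. Hence (A.2) gives
$$\omega a_S(y^k)\le E\frac{u_S(y^k)}{u_S(y^k)+a((y^k)^*)}\to0.$$
The left side is a positive constant, because $S\subset J^c$. This contradiction proves (A.4).

By (A.4), $h_S(y)\le Ca_S(y)$ for every $S$. Here and below the positive constants do not depend on $y_J$. For $|S|>p+q$ we have $s_S(y)\le|y_{J^c}|$. Since $S\setminus J$ contains at least $p$ cases, $\rho_S$ is a norm on vectors supported in $S\cap J$. The triangle inequality then gives $\rho_S(y)\ge c|y_S|-C$. Therefore $h_S(y)\le C'\exp(-c'|y_S|)$ for every $S$, which proves (a). □

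PROOF OF COROLLARY 3.1. Use the preceding construction with $h^0_{[n]}=1$, so that $\lambda=1$. Since $D\le N+1$, (A.1) gives $u_S\le\eta$. Hence $D\le1+N\eta$, and
$$u_S/\omega\le1+N\eta.$$

Let $S\in\mathcal S$ be contained in $J^c$. Because $|M\setminus J|\ge p$, every unit vector $\zeta$ supported in $J$ has $\rho_M(\zeta)>0$. By (A.3), continuity and compactness,
$$\sup_\zeta P\{s(\zeta^*)\le\tau\}\to0\qquad\text{as }\tau\to0.$$
Also $\rho_{[n]}(\zeta^*)\le|\zeta^*|=1$. Given $\eta$, we may therefore choose $\kappa$ so small that $P\{a(\zeta^*)\le1-\eta\}\le\eta\omega$ for all such $J$, $S$ and $\zeta$. We may also arrange that, under the model, $\min_{S\in\mathcal S}a_S\ge1-\eta$ with probability at least $1-\eta$.

Fix the uncontaminated responses and let the others diverge. Passing to subsequences on which $y/|y|$ converges shows that $\limsup P\{a(y^*)<1-\eta\}\le\eta\omega$. By (A.2),
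$$\omega a_S\le u_S/(1-\eta)+P\{a(y^*)<1-\eta\}.$$
So, with probability at least $1-\eta$, we have $\liminf u_S/\omega\ge(1-\eta)(1-2\eta)$ for every $S\in\mathcal S$ contained in $J^c$. By resistance, the total probability given to these sets tends to 1. It is shared among them in proportion to $u_S$. The result follows on taking $\eta$ small. □

PROOF OF LEMMA 4.1. The notation of this proof is independent of the two preceding proofs. We may assume $\gamma<1$, and we put $\eta=\gamma/9$.

*Step 1: a Gaussian weight.* Let $(d,a,b)$ be standard normal in $\mathbb R^{3p}$, and put
$$u=e^{1/2}a+\delta^{1/2}b,\qquad t=\delta^{1/2}a-e^{1/2}b.$$
We construct a bounded, uniformly continuous function $G(d,a,b)\ge\eta$ such that, for all values of the conditioning variables,
$$E(G\mid d,a)=1,\qquad E(G\mid u)\le1+2\eta,\qquad E\big(G\,1\{|d-u|\ge\eta\}\big)\le5\eta. \tag{A.5}$$

Let $Q$ be the normal law under which $d$ and $u$ are standard normal with cross-covariance $rI$, and $a$ is standard normal and independent of both. Choose $r<1$ so that $Q(|d-u|\ge\eta)\le\eta$. Let $G_0$ be the continuous density of $Q$ with respect to the original law. The marginals of $(d,a)$ and of $u$ are unchanged, so $E(G_0\mid d,a)=E(G_0\mid u)=1$.

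Let $K_L$ denote a continuous function with values in $[0,1]$, equal to 1 on the ball of radius $L$ and to 0 outside radius $L+1$. Choose $L$ with $P(|u|>L)\le\eta$. Then choose $L'$ with $P(|(d,a)|>L'\mid u)\le\eta$ whenever $|u|\le L+1$. Put
$$G_1=(1-\eta)G_0K_L(u)K_{L'}(d,a),\qquad G_2=1-E(G_1\mid d,a),\qquad G=G_1+G_2.$$
Then $G$ is bounded and uniformly continuous, $\eta\le G_2\le1$, and the first relation in (A.5) holds. Moreover
$$G_2\le\eta+1\{|(d,a)|>L'\}+Q(|u|>L\mid d).$$
Under the original law $d$ is independent of $u$, so $E(G_2\mid u)\le3\eta$ for $|u|\le L+1$. Also $E(G_1\mid u)\le1-\eta$, and $G_1=0$ for $|u|>L+1$. This gives the second relation. The third follows from $G_1\le G_0$ and $EG_2\le4\eta$.

*Step 2: exact normalization.* For arrays, write $\langle z,v\rangle=B^{-1}\sum_jz_jv_j^T$. Define
$$\mathcal Z=\{z:\max_j|z_j|<B^{1/8},\ \|\langle z,z\rangle-I\|<B^{-1/8}\},$$
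$$\mathcal T=\{(z,v)\in\mathcal Z\times\mathcal Z:\|\langle z,v\rangle\|<B^{-1/8}\}.$$
Assertion (b) holds for large $B$, by normal tail bounds and Chebyshev's inequality.

Regard $G$ as a function of $(\xi,z,v)$, by taking $d$ from (4.3) and
$$a=(Be)^{-1/2}\sum_j\xi_jv_j,\qquad b=(B\delta)^{-1/2}\sum_j(1-\xi_j)v_j.$$
Then $u$ agrees with (4.3), and $t=(Be\delta)^{-1/2}\sum_j(\xi_j-e)v_j$.

Let $v^*$ be obtained from $v$ by replacing the $v_j$ with $\xi_j=0$ by fresh standard normal vectors. For fixed $(\xi,z,v)$, put
$$c_\xi=E\{G(\xi,z,v^*)\mid(z,v^*)\in\mathcal T\},$$
with $c_\xi=1$ if the conditioning event is null. Define $g_\xi(z,v)=G/c_\xi$ on $\mathcal T$, and $g_\xi=1$ elsewhere. Since $c_\xi\ge\eta$, the functions $g_\xi$ are bounded uniformly in $B$. Since $c_\xi$ does not involve the replaced vectors,
$$Eg_\xi(z,v^*)=1\qquad\text{for all }\xi,z,v. \tag{A.6}$$

*Step 3: the total weight.* Let $P_0$ make the $\xi_j$ independent Bernoulli variables with mean $e$. All limits in this step are as $B\to\infty$, uniformly over $(z,v)\in\mathcal T$.

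When both $\xi$ and $v^*$ are random, the matrices $\langle z,v^*\rangle$ and $\langle v^*,v^*\rangle-I$ have means $e\langle z,v\rangle$ and $e(\langle v,v\rangle-I)$. These means have norm less than $eB^{-1/8}$, and the entries have variance $O(B^{-1/2})$. Since $e<1$, Chebyshev's inequality and normal tail bounds give $P\{(z,v^*)\in\mathcal T\}\to1$.

Given $\xi$, the replacement leaves $d$ and $a$ unchanged and makes $b$ distributed as $N(0,(1-\bar\xi)\delta^{-1}I)$. As $\bar\xi\to e$, this law approaches $N(0,I)$ in total variation. The first relation in (A.5) and the boundedness of $G$ now show that
$$c_\xi\to1\quad\text{in }P_0\text{-probability}. \tag{A.7}$$

Under $P_0$, the vector $(d,t)$ is a sum of independent centred terms of size $O(B^{-3/8})$, with covariance tending to $I$. It is therefore asymptotically standard normal, while $u$ does not depend on $\xi$. The functions $(d,t)\mapsto G$, indexed by $u$, are uniformly bounded and equicontinuous. Hence (A.5) and (A.7) give
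$$\sum_\xi P_0(\xi)g_\xi(z,v)\le1+2\eta+o(1).$$
Outside $\mathcal T$ this sum equals 1. For large $B$ we can therefore define
$$\Pi_\xi=P_0(\xi)g_\xi/(1+3\eta),\qquad\xi\ne(1,\dots,1),$$
and give the remaining probability to $(1,\dots,1)$. Assertion (a) follows from (A.6).

*Step 4: matching.* Fix $z\in\mathcal Z$ and let $v$ be standard normal. By (A.6), each $\xi\ne(1,\dots,1)$ is drawn with probability $P_0(\xi)/(1+3\eta)$. So the event that $\xi=(1,\dots,1)$ or $|\bar\xi-e|>\eta$ has probability at most $3\eta+o(1)$.

If instead $\xi$ has law $P_0$ and is independent of $v$, then $P\{(z,v)\in\mathcal T\}\to1$ and $(d,a,b)$ is asymptotically standard normal. Both limits are uniform in $z\in\mathcal Z$. By (A.7) and (A.5),
$$E\big(g_\xi1\{|d-u|\ge\eta\}\big)\le5\eta+o(1).$$
This bounds the probability under $\Pi$ that $\xi\ne(1,\dots,1)$ and $|d-u|\ge\eta$. The total failure probability is at most $8\eta+o(1)$, which proves (c). □

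PROOF OF LEMMA 4.2. We use the random substitution device of Durbin (1961). Let $P$ be the projection onto the column space of $X$, let $U$ be the direction of $(I-P)\varepsilon$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. The vector
$$\tilde\varepsilon=P\varepsilon'+|(I-P)\varepsilon'|\,U$$
is standard normal and depends on the data only through $U$. We claim that
$$\Delta(\chi)=\sum_ix_i\{\chi(\tilde\varepsilon_i)-\chi(\varepsilon_i)\}\to0\quad\text{in probability}.$$

If $Eg(\varepsilon_1)=0$, then $E|\Delta(g)|^2\le4\operatorname{tr}(X^TX)Eg(\varepsilon_1)^2$. By truncating its Hermite expansion, we may therefore assume that $\chi$ is an odd polynomial with $E\varepsilon_1\chi(\varepsilon_1)=0$. Then $E\chi'(\varepsilon_1)=0$ by integration by parts, and $E\varepsilon_1\chi'(\varepsilon_1)=0$ by symmetry.

We have $\tilde\varepsilon_i-\varepsilon_i=x_i^TA+\tau\varepsilon_i$, where
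$$\tau=\frac{|(I-P)\varepsilon'|}{|(I-P)\varepsilon|}-1=O_p(n^{-1/2}),\qquad A=(X^TX)^{-1}X^T\{\varepsilon'-(1+\tau)\varepsilon\}=O_p(1).$$
The linear term in the Taylor expansion of $\Delta(\chi)$ is
$$\Big\{\sum_ix_ix_i^T\chi'(\varepsilon_i)\Big\}A+\tau\sum_ix_i\varepsilon_i\chi'(\varepsilon_i).$$
Both sums are centred, with variances $O(\sum_i|x_i|^4)=o(1)$ and $O(1)$, respectively. So this term is $o_p(1)$. With probability tending to one, the remainder is bounded by
$$C\sum_i|x_i|\,(|x_i|^2|A|^2+\tau^2)(1+|\varepsilon_i|)^{\deg\chi}.$$
This is $o_p(1)$, because $\sum_i|x_i|^3\to0$ and $\sum_i|x_i|=O(n^{1/2})$. The claim follows.

Finally, $L=\sum_ix_i\chi(\tilde\varepsilon_i)$ tends in distribution to $N(0,I_p)$. By Skorokhod's representation theorem, its law can be coupled with $N(0,I_p)$ so that the difference tends to zero in probability. Draw $v$ from the conditional law, given $L$, in this coupling. □
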